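# A Short Proof of the Regret and Discrepancy Bounds for Asynchronous Online Learning with Proximity Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the asynchronous online saddle point method of Bedi, Koppel, and Rajawat, in which networked agents learn from delayed convex costs under pairwise proximity constraints. Their main theorem bounds the regret by $\mathcal O(\sqrt T)$ and the network discrepancy by $\mathcal O(T^{3/4})$. We give a short, self-contained proof for the same algorithm and step size, with adversarial agent-dependent delays and without Slater's condition. Because the multipliers move slowly, a delay only multiplies the error of an ordinary gradient step. This gives a one-step inequality in which no past multiplier appears, and both bounds follow by summation. The requirement on the dual regularizer becomes explicit, and is linear instead of quadratic in the maximum delay.**

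## I. Introduction

Agents that learn over a network often receive their feedback late, and neighbors may need similar decisions without needing identical ones. Bedi, Koppel, and Rajawat [1] model this situation as online convex optimization [2] with bounded delays and a convex constraint on each edge. Their main result [1, Theorem 1] is that a regularized saddle point method has regret $\mathcal O(\sqrt T)$ and cumulative constraint violation $\mathcal O(T^{3/4})$. This paper gives a simpler proof of that theorem.

The proof in [1] follows the scheme of Mahdavi, Jin, and Yang [3], which is also used for stochastic networked problems in [4], [5]. One bounds a Lagrangian gap against an arbitrary dual vector, cancels the squared multipliers by imposing a quadratic inequality on the regularizer, and maximizes over the dual vector. Delays add a term involving a window of past multipliers, which [1] controls by regrouping a double sum over the horizon. Later works on constrained learning with delayed feedback, such as [6], [7], analyze other algorithms.

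Our argument is closer to the drift analysis of virtual queues [8]–[11], where regret is added to a potential and the violation is read from the queue. Yu, Lee, and Lee [12] recently used this pattern with a regularized queue, for a different algorithm without delays. We also borrow three specific ideas:

- The a priori bound on regularized multipliers appears in [13, Lemma 2].
- The comparison of queue lengths across a window through their bounded increments is used in [9].
- Absorbing squared multipliers into the regularizer, and using the trivial lower bound on regret, come from [3].

Our contribution is to combine these ideas so that three parts of the earlier proof are no longer needed.

- **The separate analysis of the delay.** The step error and the delay error form one inner product. It is bounded through the current multiplier and absorbed in the same round, so there is no double sum.
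- **The free dual vector and the maximization over it.** We track the distance to one fixed point. This shows that all multipliers are $\mathcal O(T^{1/4})$, and the dual update then bounds the discrepancy.
- **The quadratic condition on the regularizer.** The dual gradient is bounded by a constant, so an explicit threshold suffices.

The last two parts are present even in the delay-free proof of [3].

Sec. II states the problem, Sec. III the algorithm, and Sec. IV the results. Sec. V concludes. The appendices contain the complete proofs, which invoke no result from the cited works.

*Notations:* The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathcal P_{\mathcal S}$ is the projection onto $\mathcal S$. Vector inequalities and the positive part $[\cdot]_+$ are coordinatewise. For a nondifferentiable function, $\nabla$ denotes a chosen subgradient.

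## II. Problem Formulation

A symmetric connected graph has $N\ge2$ agents and a set $\mathcal E$ of $M$ directed edges, so $M\ge N$. At time $t$, agent $i$ plays $\mathbf x_{i,t}$ in a compact convex set $\mathcal X\subset\mathbb R^p$. It then receives the convex cost $f_{i,t-\tau_i(t)}$, where $\tau_i(t)\in\{0,\dots,t-1\}$ is its delay. Each edge $(i,j)$ carries a constraint $h_{ij}(\mathbf x_i,\mathbf x_j)\le\gamma_{ij}$ with $h_{ij}$ jointly convex.

Stack the actions into $\mathbf x_t\in\mathcal X^N$. The delayed action, the delayed cost, and the constraint vector are

$$
\mathbf y_t:=\big(\mathbf x_{i,t-\tau_i(t)}\big)_{i=1}^N,\qquad
F_t(\mathbf x):=\sum_{i=1}^N f_{i,t-\tau_i(t)}(\mathbf x_i),\qquad
\mathbf c(\mathbf x):=\big(h_{ij}(\mathbf x_i,\mathbf x_j)-\gamma_{ij}\big)_{(i,j)\in\mathcal E}. \tag{1}
$$

Let $\mathbf x^\star$ minimize $\sum_{t=1}^TF_t$ subject to $\mathbf c(\mathbf x)\le\mathbf 0$, and put $r_t:=F_t(\mathbf y_t)-F_t(\mathbf x^\star)$. The delayed regret and the network discrepancy of [1] are

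$$
\mathbf{Reg}_T:=\sum_{t=1}^T r_t,\qquad
\mathrm{ND}_T:=\sum_{(i,j)\in\mathcal E}\Big[\sum_{t=1}^T c_{ij}(\mathbf y_t)\Big]_+. \tag{2}
$$

## III. Algorithm Development

Fix a step size $\epsilon>0$ and a regularizer $\delta>0$. The augmented Lagrangian is $F_t(\mathbf x)+\langle\boldsymbol\lambda,\mathbf c(\mathbf x)\rangle-\frac{\delta\epsilon}{2}\|\boldsymbol\lambda\|^2$. Its primal and dual gradients at $(\mathbf y_t,\boldsymbol\lambda_t)$ are

$$
\mathbf g_t:=\nabla F_t(\mathbf y_t)+\sum_{(i,j)\in\mathcal E}\lambda_{ij,t}\nabla c_{ij}(\mathbf y_t),\qquad
\mathbf d_t:=\mathbf c(\mathbf y_t)-\delta\epsilon\boldsymbol\lambda_t. \tag{3}
$$

The asynchronous saddle point method [1, (11)–(12)] starts from any $\mathbf x_1\in\mathcal X^N$ and $\boldsymbol\lambda_1=\mathbf 0$, and iterates

$$
\mathbf x_{t+1}=\mathcal P_{\mathcal X^N}[\mathbf x_t-\epsilon\mathbf g_t],\qquad
\boldsymbol\lambda_{t+1}=[\boldsymbol\lambda_t+\epsilon\mathbf d_t]_+. \tag{4}
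$$

Each agent can compute its part of (4) from its own data and its neighbors' variables.

**Remark 1** The agentwise update [1, (15)], written for symmetric proximity functions, puts a factor $1/2$ on the constraint part of $\mathbf g_t$. That version is also covered, since $(\mathbf x_t,\boldsymbol\lambda_t/\sqrt2)$ then obeys (3)–(4) with $\mathbf c/\sqrt2$ in place of $\mathbf c$. The only effect is a factor $\sqrt2$ in the discrepancy bound. The tolerance $\gamma_{ij}$ is missing from [1, (16)], and we retain it as in [1, (12), (14)].

## IV. Regret Bounds

We use the following assumptions from [1].

**Assumption 1** *The functions $f_{i,t}$ and $h_{ij}$ are $L$-Lipschitz, in the sense that their gradients on $\mathcal X$ and $\mathcal X^2$, respectively, have norm at most $L$.*

**Assumption 2** *The constrained minimizer $\mathbf x^\star$ exists and lies in $\mathcal X^N$.*

**Assumption 3** *There is an integer $\tau$ with $\tau_i(t)\le\tau$ for all $i$ and $t$.*

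The costs and delays are otherwise arbitrary. Let $R$ be the diameter of $\mathcal X^N$, let $G:=L\sqrt M$, and let $C:=\max_{\mathcal X^N}\|\mathbf c\|$, which is finite by compactness. Since $\|\nabla F_t\|\le L\sqrt N\le G$ and $\sum\lambda_{ij,t}\le\sqrt M\|\boldsymbol\lambda_t\|$, we have

$$
|r_t|\le GR,\qquad \|\mathbf g_t\|\le G(1+\|\boldsymbol\lambda_t\|). \tag{5}
$$

In [1], the regularizer is selected during the proof. We state the selection in advance, and compare the two in Remark 2:

$$
2(\tau+1)G^2\le\delta\le\epsilon^{-2}. \tag{6}
$$

Finally, put $B:=G+2C(1+G\tau\epsilon)$ and $K:=R^2+4(\tau+1)B^2$. For $\epsilon\le1$, both are bounded independently of $T$.

**Lemma 1** *Under Assumptions 1–3 and (6), the potential $V_t:=\|\mathbf x_t-\mathbf x^\star\|^2+\|\boldsymbol\lambda_t\|^2$ satisfies, in every round,*

$$
V_{t+1}-V_t+2\epsilon r_t\le4(\tau+1)B^2\epsilon^2. \tag{7}
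$$

The proof is in Appendix A. Summing (7) leads to the main theorem of [1] with explicit constants, as shown in Appendix B.

**Theorem 1** *Under Assumptions 1–3, fix any $\delta\ge2(\tau+1)G^2$ and run (4) with $\epsilon=T^{-1/2}$. For every $T\ge\delta$,*

$$
\mathbf{Reg}_T\le\frac K2\sqrt T,\qquad
\mathrm{ND}_T\le(1+\delta)\sqrt{MT\big(K+2GR\sqrt T\big)}. \tag{8}
$$

*In particular, $\mathbf{Reg}_T\le\mathcal O(\sqrt T)$ and $\mathrm{ND}_T\le\mathcal O(T^{3/4})$, uniformly over the costs and delays.*

For the remaining horizons $T<\delta$, the two quantities are trivially at most the constants $GR\delta$ and $\sqrt MC\delta$.

**Remark 2** Every regularizer justified by the argument of [1] satisfies (6). That argument requires $\delta\ge K_2+2\tau(\tau+1)K_1$, where $K_1\ge2(N+M^2)L^2$ and $K_2=2(N+M^2)L^2+2\delta^2\epsilon^2$. (The factor $K_1$ is present in [1, (67)] but is dropped from [1, (70)] onward. We have restored it.) Since $M\ge2$, both $K_1$ and $K_2$ are at least $4G^2$. The requirement therefore implies $4(\tau+1)G^2\le\delta\le\epsilon^{-2}/2$.

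**Remark 3** In that smaller range, the factor $1+\delta$ in (8) improves to $\sqrt{1+\delta}$, as in [1]. Indeed, when $\delta\ge4(\tau+1)G^2$, inequality (13) below leaves a spare term $-\delta\epsilon^2\|\boldsymbol\lambda_t\|^2$ on the right of (7). Summation gives $\|\boldsymbol\lambda_{T+1}\|^2+\frac\delta T\sum_{t\le T}\|\boldsymbol\lambda_t\|^2\le K+2GR\sqrt T$. Applying Cauchy–Schwarz to the right side of (15) then gives the improvement.

## V. Conclusion

Both guarantees of the asynchronous saddle point method follow from a one-step bound on the distance to $(\mathbf x^\star,\mathbf 0)$. The multipliers change little across a delay window, so asynchrony costs a factor $\tau+1$ in the error of each step. The regularizer absorbs the multiplier-dependent part of that error in the round where it occurs.

## Appendix A: Proof of Lemma 1

Write $\mathbf z_t:=(\mathbf x_t,\boldsymbol\lambda_t)$ and $\mathbf v_t:=(\mathbf g_t,-\mathbf d_t)$. Then (4) is the single step $\mathbf z_{t+1}=\mathcal P_{\mathcal Z}[\mathbf z_t-\epsilon\mathbf v_t]$ on $\mathcal Z:=\mathcal X^N\times\mathbb R_+^M$, with gradients evaluated at $\mathbf w_t:=(\mathbf y_t,\boldsymbol\lambda_t)$. Put $\mathbf z^\star:=(\mathbf x^\star,\mathbf 0)\in\mathcal Z$, so that $V_t=\|\mathbf z_t-\mathbf z^\star\|^2$.

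*Bound on $\|\mathbf z_{t+1}-\mathbf w_t\|$:* The vector $\boldsymbol\mu_t:=\delta\epsilon\boldsymbol\lambda_t$ starts at $\mathbf 0$ and is a clipped running average of constraint values:

$$
\boldsymbol\mu_{t+1}=\big[(1-\delta\epsilon^2)\boldsymbol\mu_t+\delta\epsilon^2\,\mathbf c(\mathbf y_t)\big]_+. \tag{9}
$$

Since $\delta\epsilon^2\le1$, induction gives $\|\boldsymbol\mu_t\|\le C$. Hence $\|\mathbf d_t\|\le2C$, and $\boldsymbol\lambda_t$ moves by at most $2C\epsilon$ per round. By (5), for every $s$ with $\max(1,t-\tau)\le s\le t$,

$$
\|\mathbf v_s\|\le G\big(1+\|\boldsymbol\lambda_t\|+2C\tau\epsilon\big)+2C=B+G\|\boldsymbol\lambda_t\|. \tag{10}
$$

Each coordinate of $\mathbf w_t$ is taken from some $\mathbf z_s$ in this window. Thus $\mathbf z_{t+1}-\mathbf w_t$ is the sum of the increments $\mathbf z_{s+1}-\mathbf z_s$ over the window, each with some coordinates set to zero. As $\|\mathbf z_{s+1}-\mathbf z_s\|\le\epsilon\|\mathbf v_s\|$,

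$$
\|\mathbf z_{t+1}-\mathbf w_t\|\le(\tau+1)\,\epsilon\,\big(B+G\|\boldsymbol\lambda_t\|\big). \tag{11}
$$

*Bound on $V_{t+1}-V_t$:* The function $F_t+\langle\boldsymbol\lambda_t,\mathbf c\rangle$ is convex with gradient $\mathbf g_t$ at $\mathbf y_t$, and $\langle\boldsymbol\lambda_t,\mathbf c(\mathbf x^\star)\rangle\le0$. Therefore $\langle\mathbf g_t,\mathbf x^\star-\mathbf y_t\rangle\le-r_t-\langle\boldsymbol\lambda_t,\mathbf c(\mathbf y_t)\rangle$. Adding $\langle\mathbf d_t,\boldsymbol\lambda_t\rangle$ to both sides gives

$$
\langle\mathbf v_t,\mathbf z^\star-\mathbf w_t\rangle\le-r_t-\delta\epsilon\|\boldsymbol\lambda_t\|^2. \tag{12}
$$

Now use, in order, convexity of the squared norm, the optimality condition of the projection, and (10)–(12):

$$
\begin{aligned}
V_{t+1}-V_t&\le2\langle\mathbf z_t-\mathbf z_{t+1},\,\mathbf z^\star-\mathbf z_{t+1}\rangle\\
&\le2\epsilon\langle\mathbf v_t,\mathbf z^\star-\mathbf z_{t+1}\rangle
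=2\epsilon\langle\mathbf v_t,\mathbf z^\star-\mathbf w_t\rangle+2\epsilon\langle\mathbf v_t,\mathbf w_t-\mathbf z_{t+1}\rangle\\
&\le-2\epsilon r_t+2\epsilon^2\Big[(\tau+1)\big(B+G\|\boldsymbol\lambda_t\|\big)^2-\delta\|\boldsymbol\lambda_t\|^2\Big].
\end{aligned} \tag{13}
$$

By $(a+b)^2\le2a^2+2b^2$ and (6), the bracket is at most $2(\tau+1)B^2$. ■

## Appendix B: Proof of Theorem 1

Condition (6) holds because $\epsilon^{-2}=T\ge\delta$. Sum (7) over $t\le n$, where $0\le n\le T$. Since $V_1\le R^2$ and $n\epsilon^2\le1$,

$$
\|\boldsymbol\lambda_{n+1}\|^2+2\epsilon\sum_{t=1}^nr_t\le K. \tag{14}
$$

*Regret:* Taking $n=T$ gives $\mathbf{Reg}_T\le K\sqrt T/2$.

*Network discrepancy:* Since $r_t\ge-GR$, (14) also gives $\|\boldsymbol\lambda_t\|\le\Lambda:=(K+2GR\sqrt T)^{1/2}$ for all $t\le T+1$. The dual update satisfies $\boldsymbol\lambda_{t+1}\ge\boldsymbol\lambda_t+\epsilon\mathbf c(\mathbf y_t)-\delta\epsilon^2\boldsymbol\lambda_t$, which sums to

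$$
\epsilon\sum_{t=1}^T\mathbf c(\mathbf y_t)\le\boldsymbol\lambda_{T+1}+\frac\delta T\sum_{t=1}^T\boldsymbol\lambda_t. \tag{15}
$$

The right side is a nonnegative vector in $\mathbb R^M$ of norm at most $(1+\delta)\Lambda$. Taking positive parts and summing the coordinates yields $\epsilon\,\mathrm{ND}_T\le\sqrt M(1+\delta)\Lambda$, which is the second bound in (8). ■
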